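\documentclass[draftclsnofoot,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fs}{\mathsf{F}}
\newcommand{\Is}{\mathsf{I}}
\newcommand{\err}{\mathrm{err}}

\title{A Short Proof for the Context-Aware CEO Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fusion center that knows the context in which its sensors operate can use it to interpret their reports. For finite alphabets and distinct observation laws, Seo, Lim, and Kim (2023) expressed the best error exponent per unit sum rate in this CEO problem as an optimized ratio of Chernoff divergence to conditional mutual information, with $\binom{|\Xc|}{2}|\Sc|$ groups of sensors. Here $\Xc$ and $\Sc$ are the source and context alphabets. We give a short, self-contained proof of their theorem, with two corrections to its statement: the vanishing-rate formula must admit idle sensors in addition to the groups, and source--context pairs of probability zero must be left out. Achievability decodes the sensors one at a time. The converse rests on one inequality that is affine in the rate and uniform in the number of sensors. A single elimination lemma gives both cardinality bounds. We also show that the first correction is necessary, by counterexamples with a binary source and any number of contexts.
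\end{abstract}

\section{Introduction}

A sensor network has to divide a limited communication budget among many noisy views of one source. The fusion center may also know something about the conditions of measurement, such as the lighting of a scene. A basic question is how quickly its error frequency can fall as the budget grows.

Without context, this is the CEO problem of Berger, Zhang, and Viswanathan \cite{BZV}. They found the optimal error exponent per unit sum rate and showed that $\binom{|\Xc|}{2}+2$ groups of identically coded sensors suffice. For sensors that quantize symbol by symbol, Tsitsiklis \cite{Tsitsiklis} had obtained $\binom{|\Xc|}{2}$ groups by linear programming. Seo, Lim, and Kim \cite{SLK} gave the CEO a context sequence. Their main theorem states a formula for the exponent with $\binom{|\Xc|}{2}|\Sc|$ groups, as a limit in which the average rate per sensor vanishes.

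The only proofs known to us are those of \cite{SLK} and, without context, \cite{BZV}. Achievability in \cite{SLK} derives a Berger--Tung region from the covering, Markov, and packing lemmas. It then checks one constraint for each subset of sensors, using Fano's inequality as the number $L$ of sensors grows. The converse analyzes likelihood ratio tests with two tilting parameters and carries $o(L)$ terms through a ratio of averages. The cardinality bounds use the support lemma and linear fractional programming.

This paper makes two contributions.
\begin{itemize}
\item We prove the theorem, with the two corrections given in the abstract, by three elementary arguments (Theorem~\ref{thm:main}). First, decoding the sensors in succession costs at most $\log|\Xc|$ nats beyond their conditional rates, for every $L$. No rate region or typicality is needed. Second, an affine bound on the one-letter error exponent reduces the converse to Jensen's inequality, with no asymptotics in $L$. Third, one linear dependence argument bounds both the number of groups and the test channel alphabet. The alphabet bound is smaller than that of \cite{SLK} by a factor of $\binom{|\Xc|}{2}|\Sc|$.

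\item We show that the formula as printed, in which idle sensors count as one of the $\binom{|\Xc|}{2}|\Sc|$ groups, is false. It fails for a binary source and every value of $|\Sc|$ (Proposition~\ref{prop:example}). This example is not used in the proof of Theorem~\ref{thm:main}.
\end{itemize}

Section~\ref{sec:statement} states the problem and the theorem. Sections~\ref{sec:ach}, \ref{sec:conv}, and \ref{sec:groups} treat achievability, the converse, and the cardinalities. Section~\ref{sec:example} gives the example, and Section~\ref{sec:conclusion} concludes.

\section{Problem Statement and Main Result}\label{sec:statement}

\subsection{Problem Statement}

Let $\Xc,\Sc,\Yc$ be finite, with $|\Xc|\ge2$. The source--context pairs $(X(t),S(t))$, $t\in[1:n]$, are i.i.d.\ with pmf $p(x,s)$. Given these pairs, the observations $Y_\ell(t)$ are independent over $\ell\in[1:L]$ and $t$, and $Y_\ell(t)$ has law $\pi_{X(t),S(t)}$, where $\pi_{x,s}:=p_{Y|X,S}(\cdot|x,s)$. As in \cite{SLK}, the laws $\pi_{x,s}$ are distinct.

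Sensor $\ell$ maps $Y_\ell^n$ to a message $M_\ell\in[1:N_\ell]$, where $\sum_\ell\log N_\ell\le nR$. The CEO computes $\widehat X^n$ from the messages and $S^n$. Let $P_e^{(n)}(L,R)$ be the least possible value of $\frac1n\sum_t\mathbb{P}[\widehat X(t)\ne X(t)]$. It is nonincreasing in $L$, and concatenating codes shows that $nP_e^{(n)}(L,R)$ is subadditive in $n$. Hence
\[
P_e(R):=\lim_{L\to\infty}\lim_{n\to\infty}P_e^{(n)}(L,R)=\inf_{L,n}P_e^{(n)}(L,R).
\]
The quantity to be determined is
\begin{equation}
\alpha:=\lim_{R\to\infty}\frac{-\log P_e(R)}{R}.\label{eq:def}
\end{equation}
We assume $H(Y|X,S)>0$. Otherwise $Y$ determines $X$, so $\alpha=\infty$, and the optimizations below and in \cite{SLK} range over the empty set.

\medskip
\noindent\emph{Notation:} Logarithms are natural, $[i:j]=\{i,\dots,j\}$, $0\cdot\infty=0$, and $\min\emptyset=\infty$. A \emph{test channel} $W(u|y)$ has input alphabet $\Yc$ and a finite output alphabet. Its output law given $(x,s)$ is $\pi_{x,s}W$, and its \emph{rate} is $r(W):=I(U;Y|X,S)$. Let $\Tc$ be the set of \emph{triplets} $(s,x_1,x_2)$, with $x_1\ne x_2$ unordered, for which $p(x_1,s)p(x_2,s)>0$. Thus
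\[
|\Tc|\le m:=\binom{|\Xc|}{2}|\Sc|.
\]

\subsection{Main Result}

\begin{defi}
For pmfs $P,Q$ on a finite set and $\lambda\in[0,1]$, the Chernoff divergence, the Chernoff information, and the overlap are
\[
d_\lambda(P,Q):=-\log\!\!\sum_{u:P(u)Q(u)>0}\!\!P(u)^{1-\lambda}Q(u)^\lambda,\quad
C(P,Q):=\max_{\lambda\in[0,1]}d_\lambda(P,Q),\quad
\omega(P,Q):=\sum_u\min\{P(u),Q(u)\}.
\]
\end{defi}

The divergence is additive over products and concave in $\lambda$. A weighted geometric mean lies between the minimum and the weighted arithmetic mean, so
\begin{equation}
0\le d_\lambda(P,Q)\le-\log\omega(P,Q).\label{eq:basic}
\end{equation}

\begin{thm}\label{thm:main}
Under the assumptions above, let $\Jc=[1:m]$, and let $\Uc$ be any finite set with $|\Uc|\ge m+|\Yc|$. Let $J$ be independent of $(X,S,Y)$, and put $p_{x,s,j}(u):=\sum_y\pi_{x,s}(y)p(u|y,j)$. Then the limit \eqref{eq:def} exists in $(0,\infty]$, and
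\begin{align}
\alpha&=\sup_{\substack{p_J\text{ on }\Jc,\ p_{U|Y,J}:\\ I(U;Y|X,S,J)>0}}
\frac{\min_{(s,x_1,x_2)\in\Tc}\max_{\lambda\in[0,1]}\E_J[d_\lambda(p_{x_1,s,J},p_{x_2,s,J})]}{I(U;Y|X,S,J)}\label{eq:free}\\
&=\lim_{c\downarrow0}\ \sup_{\substack{p_J\text{ on }\Jc\cup\{0\},\ p_{U|Y,J}:\\ I(U;Y|X,S,J)=c}}
\frac{\min_{(s,x_1,x_2)\in\Tc}\max_{\lambda\in[0,1]}\E_J[d_\lambda(p_{x_1,s,J},p_{x_2,s,J})]}{I(U;Y|X,S,J)},\label{eq:limit}
\end{align}
where $J=0$ marks idle sensors, for which $U$ is constant.
\end{thm}

\begin{IEEEproof}
Say that a triplet \emph{overlaps} if $\omega(\pi_{x_1,s},\pi_{x_2,s})>0$. If none does, $X$ is a function of $(Y,S)$. Then one sensor of rate $\log|\Yc|$ gives zero error, and $U=Y$ gives an infinite numerator, so all three quantities are infinite.

From now on, suppose that some triplet overlaps, and let $\tau>0$ be the least of these positive overlaps. Since the minimum of two sums is at least the sum of the termwise minima,
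\begin{equation}
\omega(\pi_{x_1,s}W,\pi_{x_2,s}W)\ge\omega(\pi_{x_1,s},\pi_{x_2,s})\ge\tau\label{eq:tau}
\end{equation}
for every overlapping triplet and every $W$.

A \emph{design} is any finite list of test channels $W_j$ with weights $w_j\ge0$, which need not sum to one. Put
\[
\Fs:=\min_{\Tc}\max_{\lambda\in[0,1]}\sum_jw_j\,d_\lambda(\pi_{x_1,s}W_j,\pi_{x_2,s}W_j),\qquad
\Is:=\sum_jw_j\,r(W_j),\qquad
A:=\sup_{\text{designs with }\Is>0}\frac{\Fs}{\Is}.
\]
For $w=p_J$, the ratio $\Fs/\Is$ is the one in the theorem, and scaling the weights does not change it. By \eqref{eq:basic} and \eqref{eq:tau}, $\Fs$ is finite. The identity channel shows that $A>0$. Sections~\ref{sec:ach} and \ref{sec:conv} prove that $\alpha=A$. Section~\ref{sec:groups} proves that both expressions equal $A$.
\end{IEEEproof}

The alphabet size $(m+|\Yc|)m$ in \cite[Theorem~1]{SLK} is among those allowed here. We write suprema because attainment plays no role. Apart from this, \eqref{eq:limit} differs from that theorem in two respects.
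\begin{itemize}
\item Idle sensors are not counted among the $m$ groups. The reduction in \cite[Section~V]{SLK} changes $p_J$ without preserving the constraint $I(U;Y|X,S,J)=c$, and Section~\ref{sec:example} shows that this cannot be repaired with $m$ values of $J$. Without that constraint, $m$ values do suffice, by \eqref{eq:free}.
\item Pairs with $p(x,s)=0$ are omitted from the minimum. They never occur, so their observation laws cannot affect $\alpha$. Nothing is omitted when $p(x,s)$ has full support.
\end{itemize}
Idle sensors are compatible with vanishing individual rates. Repeat any code $L$ times, shifting the roles of the sensors cyclically. The error frequency is unchanged, and every sensor now has rate at most $R/L$.

\section{Proof of Achievability}\label{sec:ach}

Both directions of the proof refer to a one-letter problem. Given test channels $W_1,\dots,W_L$, pass each $Y_\ell$ independently through $W_\ell$ to obtain $U_\ell$. Let $\err(W^L)$ be the least error probability in estimating $X$ from $(U^L,S)$.

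\subsection{Coding Rate}

We use successive Wyner--Ziv decoding \cite{ChenBerger}. Each stage is the finite-alphabet form of the Poisson matching scheme of Li and Anantharam \cite{LiAnantharam} (see also \cite{Watanabe}), whose analysis we include.

\begin{prop}\label{prop:code}
If $R>\log|\Xc|+\sum_\ell r(W_\ell)$, then $P_e(R)\le\err(W^L)$.
\end{prop}

\begin{IEEEproof}
Put $S_\ell:=(S,U_1,\dots,U_{\ell-1})$. The output $U_\ell$ depends on $(X,S_\ell)$ only through $Y_\ell$, and the sensors are independent given $(X,S)$. Hence
\[
\sum_\ell I(U_\ell;Y_\ell|S_\ell)=\sum_\ell I(U_\ell;X,Y_\ell|S_\ell)
=\sum_\ell\big[I(U_\ell;X|S_\ell)+r(W_\ell)\big]=I(U^L;X|S)+\sum_\ell r(W_\ell)<R.
\]
Choose $R_\ell>I(U_\ell;Y_\ell|S_\ell)$ with sum $R$, and let $N_\ell=\lfloor e^{nR_\ell}\rfloor$.

\emph{Code:} For each sensor $\ell$, each length-$n$ output word $\mathbf u$, and each $k\in[1:N_\ell]$, draw an independent exponential variable $T_\ell(\mathbf u,k)$ of mean one. Write
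\[
a(\mathbf u):=\prod_tW_\ell(u(t)|Y_\ell(t)),\qquad b(\mathbf u):=\prod_tp_{U_\ell|S_\ell}(u(t)|S_\ell(t)).
\]
Sensor $\ell$ picks the pair $(U_\ell^n,M_\ell)$ minimizing $T_\ell(\mathbf u,k)/a(\mathbf u)$ and sends $M_\ell$. For $\ell=1,\dots,L$ in turn, the CEO picks the word minimizing $T_\ell(\mathbf u,M_\ell)/b(\mathbf u)$, computing $b$ from $S^n$ and the words already decoded. Division by zero gives $\infty$. The CEO then applies the best one-letter estimator at each time.

\emph{Analysis:} Condition on everything except the array $T_\ell$. The encoder's ratios are independent exponentials with rates $a(\mathbf u)$, and these rates sum to $N_\ell$. So $(\mathbf u,k)$ wins with probability $a(\mathbf u)/N_\ell$, and the winning ratio has mean $1/N_\ell$ whichever pair wins. In particular, $U_\ell^n$ has law $a$. The source, the observations, and the chosen words are therefore exactly i.i.d.\ copies of the one-letter problem.

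Up to the first decoding error the CEO uses the true $S_\ell^n$, so take $b$ to be computed from it. Given that $(\mathbf u,k)$ wins and $T_\ell(\mathbf u,k)=z$, each other $T_\ell(\mathbf u',k)$ is a unit exponential conditioned to exceed a threshold. The probability that it is at most $zb(\mathbf u')/b(\mathbf u)$ is thus at most $zb(\mathbf u')/b(\mathbf u)$. Sum over $\mathbf u'$ and average over $z$, whose mean is $a(\mathbf u)/N_\ell$. This shows that stage $\ell$ fails with probability at most
\[
\E\min\Big\{1,\frac{a(U_\ell^n)}{N_\ell\,b(U_\ell^n)}\Big\}.
\]
The bound tends to zero as $n\to\infty$, since $\frac1n\log[a(U_\ell^n)/b(U_\ell^n)]\to I(U_\ell;Y_\ell|S_\ell)<R_\ell$ in probability. Hence the error frequency averaged over the arrays is at most $\err(W^L)+o(1)$, and some fixed choice of arrays does as well.
\end{IEEEproof}

\subsection{Detection Error Probability}

Let $P_{x,s}:=\bigotimes_\ell\pi_{x,s}W_\ell$, and let $p_{\min}$ be the least positive value of $p(x,s)$. At each $(s,u^L)$, the best estimator loses all of the masses $p(x,s)P_{x,s}(u^L)$, $x\in\Xc$, except a largest one. This loss is at least the minimum of any two of the masses, and at most the sum of all pairwise minima. Summing over $(s,u^L)$ gives
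\begin{equation}
p_{\min}\max_{\Tc}\omega(P_{x_1,s},P_{x_2,s})\le\err(W^L)\le\sum_{\Tc}\omega(P_{x_1,s},P_{x_2,s}).\label{eq:sandwich}
\end{equation}

\subsection{Final Step of Achievability}

Fix a design with $\Is>0$, and put $R_0:=1+\log|\Xc|+\sum_jr(W_j)$. For $R>R_0$, let $k:=(R-R_0)/\Is$, and assign $W_j$ to $\lceil kw_j\rceil$ sensors. Proposition~\ref{prop:code} applies, and by additivity $C(P_{x_1,s},P_{x_2,s})\ge k\Fs$ for every triplet. By \eqref{eq:sandwich} and \eqref{eq:basic},
\[
P_e(R)\le m\,e^{-(R-R_0)\Fs/\Is}.
\]
The design was arbitrary, so $\liminf_{R\to\infty}-\frac1R\log P_e(R)\ge A$.

\section{Proof of Converse}\label{sec:conv}

We may assume $A<\infty$. Following \cite{BZV,SLK}, we reveal the source and context at all times but one.

\subsection{Coding Rate Analysis}

Fix any code, with any $n$ and $L$. Let $G$ consist of an independent uniform time $t\in[1:n]$ together with all pairs $(X(t'),S(t'))$, $t'\ne t$. Given $G$, the variables at time $t$ keep their original law. The remaining observations are independent of them, and independent across sensors. Thus the messages are the outputs of test channels $W_\ell^G$ acting independently on the $Y_\ell(t)$, and $\widehat X(t)$ is a function of these outputs and $S(t)$. The error frequency is therefore at least $\E[\err(W_1^G,\dots,W_L^G)]$.

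Since the $Y_\ell(t)$ are independent given $(X^n,S^n)$,
\begin{equation}
R\ge\frac1n\sum_\ell I(M_\ell;Y_\ell^n|X^n,S^n)\ge\frac1n\sum_\ell\sum_tI(M_\ell;Y_\ell(t)|X^n,S^n)=\E\sum_\ell r(W_\ell^G).\label{eq:rate}
\end{equation}

\subsection{Detection Error Probability}

In \eqref{eq:def}, $L$ tends to infinity before $R$ does, so we need a reverse of \eqref{eq:basic} whose constants do not depend on $L$. The change of measure below is classical \cite{SGB}, and the identity for $\omega$ appears in \cite{ZhouLi}. The bounds in those works depend on moments of the log-likelihood ratio. By keeping $\lambda$ away from $0$ and $1$, we bound its mean and variance in terms of the Chernoff information itself.

\begin{lem}\label{lem:test}
Let $P=\bigotimes_{\ell=1}^LP_\ell$ and $Q=\bigotimes_{\ell=1}^LQ_\ell$, where $\omega(P_\ell,Q_\ell)\ge\tau>0$ for all $\ell$. For every $\eta\in(0,1/2)$,
\[
-\log\omega(P,Q)\le(1+3\eta)\,C(P,Q)+\frac1{\tau\eta^3}.
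\]
\end{lem}

\begin{IEEEproof}
Write $C=C(P,Q)$, $f_\ell(\lambda)=d_\lambda(P_\ell,Q_\ell)$, and $f=\sum_\ell f_\ell$. Let $\lambda$ maximize $f$ on $[\eta,1-\eta]$. Take expectations under the product pmf $V:=e^{f(\lambda)}P^{1-\lambda}Q^\lambda$ on the common support. The variables $Z_\ell:=\log(Q_\ell/P_\ell)$ are independent, and their sum $Z$ has mean $-f'(\lambda)$.

Put $g(z):=\max\{\lambda z,(\lambda-1)z\}$. Then $\min\{P,Q\}=Ve^{-f(\lambda)-g(Z)}$, so $\omega(P,Q)=\E e^{-f(\lambda)-g(Z)}$. By Jensen's inequality, and because $g$ is $1$-Lipschitz,
\begin{equation}
-\log\omega(P,Q)\le f(\lambda)+\E g(Z)\le C+g(\E Z)+\sqrt{\operatorname{Var}Z}.\label{eq:jensen}
\end{equation}

\emph{Mean:} If $\E Z>0$, then $f'(\lambda)<0$, so $\lambda=\eta$. Concavity gives $0\le f(1)\le f(\lambda)-(1-\eta)\E Z$, and hence $g(\E Z)=\eta\,\E Z\le2\eta C$. The case $\E Z<0$ follows by exchanging $P$ and $Q$, and $g(0)=0$.

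\emph{Variance:} The function $\phi(z):=(1-\lambda)e^{-\lambda z}+\lambda e^{(1-\lambda)z}$ satisfies $\phi(0)=1$, $\phi'(0)=0$, and
\[
\phi''(z)=\lambda(1-\lambda)\big[\lambda e^{-\lambda z}+(1-\lambda)e^{(1-\lambda)z}\big]\ge\eta^2/2,
\]
since one of the exponentials is at least one. Also, $e^{-f_\ell(\lambda)}\E\phi(Z_\ell)$ is the mass that $(1-\lambda)P_\ell+\lambda Q_\ell$ gives to the common support, so it is at most one. Using $e^x\le1+xe^x$ and $e^{f_\ell(\lambda)}\le1/\tau$, we get
\[
1+\frac{\eta^2}{4}\E Z_\ell^2\le\E\phi(Z_\ell)\le e^{f_\ell(\lambda)}\le1+\frac{f_\ell(\lambda)}{\tau}.
\]
Summing over $\ell$ gives $\operatorname{Var}Z\le4C/(\tau\eta^2)$. By the AM--GM inequality, $\sqrt{\operatorname{Var}Z}\le\eta C+1/(\tau\eta^3)$. Substituting both bounds into \eqref{eq:jensen} proves the lemma.
\end{IEEEproof}

\subsection{Final Step of Converse}

Take any $W_1,\dots,W_L$, and form the design consisting of these channels and the identity channel, all with weight one. It has $\Is=H(Y|X,S)+\sum_\ell r(W_\ell)>0$ and $\Fs\le A\Is<\infty$. A triplet attaining the minimum in $\Fs$ must overlap, since otherwise the identity channel would contribute $\infty$. Dropping that nonnegative contribution shows that this triplet has $C(P_{x_1,s},P_{x_2,s})\le A\Is$.

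Now \eqref{eq:tau}, Lemma~\ref{lem:test}, and \eqref{eq:sandwich} give the affine bound
\begin{equation}
-\log\err(W^L)\le(1+3\eta)A\sum_\ell r(W_\ell)+K_\eta,\label{eq:affine}
\end{equation}
where $K_\eta:=(1+3\eta)A\,H(Y|X,S)+1/(\tau\eta^3)-\log p_{\min}$ depends on neither $L$ nor the channels.

Apply \eqref{eq:affine} to the channels $W_\ell^G$. By Jensen's inequality and \eqref{eq:rate}, every code of sum rate at most $R$ has error frequency at least $e^{-(1+3\eta)AR-K_\eta}$. Letting $R\to\infty$ and then $\eta\to0$ gives $\limsup_{R\to\infty}-\frac1R\log P_e(R)\le A$. Hence $\alpha=A$.

\section{Number of Groups $|\Jc|$}\label{sec:groups}

\begin{thm}[Cardinality part of Theorem~\ref{thm:main}]\label{thm:groups}
The right sides of \eqref{eq:free} and \eqref{eq:limit} both equal $A$.
\end{thm}

The tool is the standard fact that a linear program has a basic solution. Tsitsiklis \cite{Tsitsiklis} counted groups in this way. We also apply it to output letters, by rescaling them as in the perturbation method \cite[Appendix~C]{ElGamalKim}.

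\begin{lem}\label{lem:elim}
Let finitely many vectors $v_j\in\mathbb R^k$ have costs $c_j\ge0$ and weights $w_j\ge0$. There are weights $w_j'\ge0$, at most $k$ of them nonzero, with $\sum_jw_j'v_j=\sum_jw_jv_j$ and $\sum_jw_j'c_j\le\sum_jw_jc_j$.
\end{lem}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:elim}]
If more than $k$ weights are positive, their vectors satisfy a nontrivial relation $\sum_jz_jv_j=0$. As the costs are nonnegative, we can choose the sign of $z$ so that $\sum_jz_jc_j\ge0$ and some $z_j>0$. Replace $w$ by $w-\theta z$, where $\theta=\min_{z_j>0}w_j/z_j$. This preserves the vector sum, does not raise the cost, and removes a positive weight. Repeat.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:groups}]
Each supremum is at most $A$ by definition. For the other direction, take any design with $\Fs>0$ and $\Is>0$. For each triplet $i=(s,x_1,x_2)$, fix a maximizing $\lambda_i$ and put $d_i(W):=d_{\lambda_i}(\pi_{x_1,s}W,\pi_{x_2,s}W)$. Then
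\begin{equation}
\sum_jw_j\,d_i(W_j)\ge\Fs\qquad(i\in\Tc).\label{eq:constraints}
\end{equation}

\emph{Groups:} Apply Lemma~\ref{lem:elim} to the vectors $(d_i(W_j))_{i\in\Tc}$ with costs $r(W_j)$, after replacing any infinite entries by finite ones large enough to preserve \eqref{eq:constraints}. At most $m$ channels remain, \eqref{eq:constraints} still holds, and $\Is$ has not increased.

\emph{Letters:} Let $W$ be a remaining channel. To each output letter $u$, attach the vector consisting of the numbers $W(u|y)$, $y\in\Yc$, and the contributions of $u$ to the sums $e^{-d_i(W)}$, $i\in\Tc$. Give it weight one and cost
\[
c_u:=\sum_{x,s,y}p(x,s)\,\pi_{x,s}(y)\,W(u|y)\log\frac{W(u|y)}{(\pi_{x,s}W)(u)}.
\]
These costs sum to $r(W)$, and they are nonnegative by convexity of $z\log z$. Both the vector and the cost are homogeneous of degree one in $W(u|\cdot)$. So the weights $w_u'$ from Lemma~\ref{lem:elim} define a channel $w_u'W(u|y)$ with at most $m+|\Yc|$ letters, the same values $d_i$, and no larger rate.

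The reduced design has $\Fs'\ge\Fs>0$ and $\Is'\le\Is$. Moreover, $\Is'>0$. Indeed, $r(W)=0$ forces $W(\cdot|y)=\pi_{x,s}W$ whenever $p(x,s)\pi_{x,s}(y)>0$, and then the two output laws of an overlapping triplet coincide. So $\Is'=0$ would give $\Fs'=0$. Normalizing the weights now yields a choice in \eqref{eq:free} with ratio at least $\Fs/\Is$.

\emph{Vanishing rate:} Let $c_0>0$ be the denominator of this normalized design. For any $c\in(0,c_0]$, multiply its weights by $c/c_0$ and put the remaining mass on $J=0$. The denominator becomes $c$ and the ratio is unchanged. So the lower limit in \eqref{eq:limit} is also at least $\Fs/\Is$. Taking the supremum over designs finishes the proof.
\end{IEEEproof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Example}\label{sec:example}

We show that the value $J=0$ cannot be removed from \eqref{eq:limit}. Let $X$ be uniform on $\{0,1\}$ and independent of $S\in[1:m]$, so that $m=|\Sc|$. A sensor observes $Y=(S,X')$, where $X'$ is $X$ flipped with probability $\epsilon_S\in(0,1/2)$. The laws $\pi_{x,s}$ are distinct. Write $C_s(W):=C(\pi_{0,s}W,\pi_{1,s}W)$.

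\begin{lem}\label{lem:bsc}
In this model, every test channel satisfies $I(U;Y|X,S=s)\ge\epsilon_s\big(2C_s(W)+1-e^{-C_s(W)/2}\big)$.
\end{lem}

\begin{IEEEproof}
Put $P=\pi_{0,s}W$, $Q=\pi_{1,s}W$, $C=C_s(W)$, and $W^x=W(\cdot|(s,x))$. Keeping only the terms of the mutual information in which a flip occurs,
\[
I(U;Y|X,S=s)\ge\frac{\epsilon_s}{2}\big[D(W^1\|P)+D(W^0\|Q)\big]\ge\frac{\epsilon_s}{2}\big[D(Q\|P)+D(P\|Q)\big].
\]
The second step is convexity of the relative entropy $D$: the law $Q$ is a mixture of $W^1$ and $P$, and $P$ is a mixture of $W^0$ and $Q$.

Since $P$ and $Q$ have the same support, $C$ is attained at some $\lambda\in(0,1)$. For $V=e^CP^{1-\lambda}Q^\lambda$,
\[
D(P\|Q)+D(Q\|P)=\frac{C+D(P\|V)}{\lambda}+\frac{C+D(Q\|V)}{1-\lambda}\ge4C+\|\sqrt P-\sqrt Q\|_2^2.
\]
Here we used $D(P\|V)\ge\|\sqrt P-\sqrt V\|_2^2$ and its analogue for $Q$, the bound $a^2/\lambda+b^2/(1-\lambda)\ge(a+b)^2$, and the triangle inequality. Finally, $\|\sqrt P-\sqrt Q\|_2^2=2(1-e^{-d_{1/2}(P,Q)})$, and $d_{1/2}(P,Q)\ge C/2$ because $d_\lambda$ is concave and nonnegative.
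\end{IEEEproof}

Consider first $m=1$, where the printed formula uses a single test channel. By Lemma~\ref{lem:bsc}, $r(W)\to0$ forces $C_1(W)\to0$, so that formula is at most $2/(5\epsilon_1)$. The identity channel, however, gives
\[
\alpha\ge\frac{-\frac12\log\big(4\epsilon_1(1-\epsilon_1)\big)}{H_2(\epsilon_1)},
\]
where $H_2$ is the binary entropy. At $\epsilon_1=10^{-6}$, the printed formula is at most $4\times10^5$, whereas $\alpha>4.19\times10^5$. Murayama and Davis \cite{MurayamaDavis} found a related advantage of positive-rate sensors at low noise, in a model where each message is decoded separately.

Using several noise scales extends the example to every $m$.

\begin{prop}\label{prop:example}
For every $m\ge1$, there are a model of this form with all $p(s)>0$ and constants $\beta<\alpha$ and $c_1>0$ with the following property. For any finite $\Uc$, every choice in \eqref{eq:free} with ratio at least $\beta$ gives positive mass to all $m$ groups and has $I(U;Y|X,S,J)>c_1$.
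\end{prop}

\begin{IEEEproof}
Let $B=25m^2$, $\epsilon_s=e^{-B^s}$, and $p(s)=\kappa B^s/\epsilon_s$, where $\kappa$ normalizes $p$.

Consider the channel that forwards $Y$ in context $s$ and erases it otherwise. Its Chernoff information in context $s$ is at least $B^s/2-1$, and its rate is $p(s)H_2(\epsilon_s)\le\kappa B^s(B^s+1)$. Giving these $m$ channels the weights $2/(B^s-2)$ makes $\Fs\ge1$, so
\[
\frac1\alpha\le\kappa\sum_s\frac{2B^s(B^s+1)}{B^s-2}<\kappa\sum_s(2B^s+8)=:\frac1\beta.
\]
On the other hand, Lemma~\ref{lem:bsc} and $1-e^{-z/2}\ge\frac13\min\{z,1\}$ give, for every $W$,
\begin{equation}
r(W)\ge\kappa\sum_sB^s\Big[2C_s(W)+\tfrac13\min\{C_s(W),1\}\Big].\label{eq:cost}
\end{equation}

Take $p_J$ on $[1:m]$ and channels $W_j$ with $\Fs/\Is\ge\beta$, and put $w_j=p_J(j)/\Fs$. Then $\sum_jw_jC_s(W_j)\ge1$ for every $s$, and $\sum_jw_jr(W_j)\le1/\beta$. By \eqref{eq:cost},
\[
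w_j\min\{C_s(W_j),1\}\le24mB^{-s}<\frac{B^{1-s}}{m}\le\frac1m\qquad\text{for all }j,s.
\]
For each $s$, choose $j(s)$ with $w_{j(s)}C_s(W_{j(s)})\ge1/m$. The last display forces $C_s(W_{j(s)})>1$. Also, $C_s(W_{j(s)})\le-\log(2\epsilon_s)\le B^s$ by \eqref{eq:basic} and \eqref{eq:tau}. Therefore
\[
B^{-s}\le m\,w_{j(s)}<B^{1-s}.
\]
These intervals are disjoint, so $j(1),\dots,j(m)$ are distinct and exhaust the groups. Thus every group has positive mass, and $1/\Fs=\sum_jw_j<1$. By \eqref{eq:cost}, $\Is\ge2\kappa B\Fs>2\kappa B=:c_1$.
\end{IEEEproof}

In these models, the printed formula of \cite[Theorem~1]{SLK} is at most $\beta<\alpha$. The proposition also shows that the number of groups in \eqref{eq:free} cannot be lowered for binary sources in general.

\section{Conclusion}\label{sec:conclusion}

The exponent of the finite-alphabet context-aware CEO problem follows from successive decoding, one reverse Chernoff inequality, and one elimination lemma. At most $\binom{|\Xc|}{2}|\Sc|$ test channels are needed to approach it, and this count is sharp when $|\Xc|=2$. The vanishing-rate limit gives the same value provided that idle sensors are admitted in addition to these groups. Without them it can be strictly smaller.

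\end{document}
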